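# Learning Generalized Polynomials at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a global algorithm for recovering a generalized polynomial, that is, a signed sum of $k$ monomials with unknown real exponents, from random log-normal samples with additive noise. The method of moments needs exponentially many samples when the exponents are large. Real Maslov dequantization needs a vanishing temperature and a warm start. We use the dequantized model only to learn a weight that makes the moments estimable, and then read the exponents from the weighted moments. The cost is governed by the degree $q$ of the polynomials needed to interpolate on the set of exponents. It is $\exp(O(q^2\log^2H))$, where $H$ bounds the dimension, the model order, the size and conditioning of the exponents, and the ratio of noise to accuracy. For randomly perturbed exponents this is quasi-polynomial, even when $k$ exceeds the dimension. Monomials that almost never dominate the sum are also recovered, and in the noiseless case the cost is polylogarithmic in the inverse accuracy. For positive coefficients, prediction takes quasi-polynomial time however the exponents are placed. For signed coefficients, statistical query algorithms need complexity $\exp(k^{\Omega(1)})$ in the worst case, even with well-separated exponents and no noise.

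## 1 Introduction

We study a regression problem in which the target $w\in\mathbb R$ is generated from positive covariates $u\in\mathbb R^d$ and noise $z$ by

$$
w=\sum_{j=1}^k c_j\prod_{l=1}^d u_l^{\alpha_{j,l}}+z=F(x)+z,\qquad F(x)=\sum_{j=1}^k c_je^{\langle\alpha_j,x\rangle},\qquad x=\log u. \tag{1}
$$

The coefficients $c_j\neq0$ and the exponents $\alpha_j\in\mathbb R^d$ are unknown. Such a function is called a *generalized polynomial*, or a *posynomial* when all $c_j>0$. The covariates are log-normal, normalized so that $x\sim\mathrm{Normal}(0,I_d)$. We let $R\ge1$ bound the norms of the exponents.

**Motivation.** Kanj, Kim and Lee (2024) proposed to learn (1) by *real Maslov dequantization*. When one monomial dominates the others, $\log|F|$ is close to the max-affine function $\max_j(\langle\alpha_j,x\rangle+\log|c_j|)$, so max-affine regression applies. Their guarantee needs a small temperature $\varsigma$. This is a condition on the data, since in our normalization it scales the exponents by $1/\varsigma$. The guarantee also needs an accurate initial estimate, and every monomial must be the largest with non-negligible probability. They leave open the case of noise added to $w$.

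Algorithms that need no initial estimate are known for the max-affine model itself (Ghosh et al., 2022; Zhou, 2026). They do not remove the dequantization error, and a max-affine fit cannot see a monomial that is never the largest in the sample.

At high temperature one can use the method of moments. The Hermite moments of $w$ are sums of tensor powers of the $\alpha_j$, and tensor decomposition applies in general position (Bhaskara et al., 2014; Janzamin et al., 2015). For positive coefficients, Diakonikolas and Kane (2024) handle high-order moments implicitly. However, a single monomial already has $\mathbb E F^2/(\mathbb EF)^2=e^{\|\alpha\|^2}$, so these methods need $e^{\Omega(R^2)}$ samples. For a monomial in $s$ variables with exponents of order one, this is exponential in $s$.

For integer exponents, the algorithm of Andoni et al. (2014) is likewise exponential in the degree. Andoni et al. (2019) avoid this for a single monomial by taking logarithms. Prony's method and its relatives (Ben-Or and Tiwari, 1988; Kunis et al., 2016) need evaluations at chosen points. Table 1 compares the methods that use random samples.

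| Method | Exponents | Main requirement | Main limitation |
|---|---|---|---|
| Andoni et al. (2014) | integer | product distribution | exponential in the degree |
| Andoni et al. (2019) | integer | $k=1$ | one monomial |
| Method of moments | real | general position or positivity | $e^{\Omega(R^2)}$ samples |
| Kanj et al. (2024) | real | low temperature, warm start | error floor, no additive noise |
| **This paper** | real | general position | quasi-polynomial cost |

*Table 1: Methods for learning sums of monomials from random samples.*

**Contributions.** To our knowledge, the following is the first quasi-polynomial recovery guarantee for (1) that covers all temperatures.

**Theorem 1.1 (Informal).** *Suppose that each monomial involves at least $\log_2k$ variables, and that its nonzero exponents are perturbed by Gaussian noise of size $\tau$. Under additive noise of size $\sigma$, all parameters can be recovered to accuracy $\epsilon$, without initialization, in time quasi-polynomial in $d,k,R,1/\tau$ and $\sigma/\epsilon$. The time depends polylogarithmically on $\max_j|c_j|/\epsilon$.*

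The perturbation serves only to guarantee a deterministic property, namely that polynomials of low degree can interpolate on $\{\alpha_j\}$. The next result describes what happens without this property.

**Theorem 1.2 (Informal).** *Every posynomial can be predicted to relative error $\epsilon$ from noise-free samples in time $(2dR)^{O(\log(2k/\epsilon))}$. With signed coefficients, recovery can require statistical query complexity $\exp(\Omega(k^{2/7}))$, even when the exponents are separated by any prescribed constant.*

**Approach.** Suppose that we know a function $W$ comparable to the largest monomial. Then $F/W$ is essentially bounded, and averages of the derivatives of $F$ against $1/W$ can be estimated. These averages are exactly the moments of a signed measure supported on the exponents. The dequantization error therefore affects only the variance of the estimates, and a crude $W$ suffices. The moments reveal one term or improve its estimate. We subtract the current fit and repeat with a new $W$.

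Two steps need new arguments. The first is to find $W$ without initialization. The second is to control cancellation in the residual, which contains pairs of almost equal monomials with opposite signs.

**Paper organization.** Section 2 presents the recovery algorithm and the main theorem. Section 3 presents the global search and the result for posynomials. Section 4 states the lower bound, and Section 5 discusses limitations. The longer proofs are in the appendices.

**Notation.** For a vector, $\|\cdot\|$ is the Euclidean norm. For a polynomial $p(a)=\sum_\nu p_\nu a^\nu$, we put $\|p\|=\sum|p_\nu|$ and $\|p\|_2^2=\sum p_\nu^2$. The monic Hermite polynomials are $\mathrm{He}_\nu$, and the orthonormal ones are $h_\nu$. The letters $C$ and $c$ denote absolute positive constants. *Cost* counts samples and operations on real numbers, including exponentials, logarithms and Gaussian draws.

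## 2 Global Recovery of Generalized Polynomials

### 2.1 Preconditioned Prony Algorithm

The inputs are an integer $q\ge1$, a size parameter $H$ and a noise bound $\sigma>0$. For a large absolute constant $C_1$, set

$$
Q=H^{C_1q^2},\quad \Lambda=50\log Q,\quad \eta=Q^{-10},\quad \theta=\frac1{32q},\quad \mu=H^{-3},\quad\rho=\sqrt{1-\mu^2}.
$$

The algorithm maintains a list of pairs $(\hat c_j,\hat\alpha_j)$ and the fit $\hat F(x)=\sum_j\hat c_je^{\langle\hat\alpha_j,x\rangle}$.

Each covariate is split into a base point and a small displacement. Draw an independent $x'\sim\mathrm{Normal}(0,I_d)$, and put $t=\rho x+\mu x'$ and $g=\mu x-\rho x'$. Then $t$ and $g$ are independent standard Gaussian vectors, and $x=\rho t+\mu g$. Define

$$
\mathcal B=\{\|t\|\le H^2,\ \|g\|\le H^2\},\qquad \bar w=\max(|w-\hat F(x)|,\sigma),\qquad Y=\theta\log\bar w .
$$

**Algorithm 1.** Draw $v\sim\mathrm{Normal}(0,I_d)$ and start with the empty list. Repeat the following round, using fresh samples for every estimate.

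1. *Envelope.* Apply Algorithm 2 of Section 3 to $(t,Y)$, with radius $H$ and level $\Lambda$. It returns a linear space $\mathcal V$ of functions. Find $\hat V\in\mathcal V$ that minimizes, up to $e^{-\Lambda}$, the sample mean of
$$
\mathbf 1_{\mathcal B}\left[(1-V(t)e^{-Y})_+^2+e^{-\Lambda}(V(t)e^{-Y})^2\right]. \tag{2}
$$
Put $W=\max(\sigma,\hat V_+^{1/\theta})$.

2. *Moments.* For $|\nu|\le5q$, let $\hat{\mathcal M}(a^\nu)$ be the sample mean of
$$
\mu^{-|\nu|}\,\mathrm{He}_\nu(g)\cdot\mathrm{clip}\big((w-\hat F(x))/W(t)\big), \tag{3}
$$
where clip projects onto $[-15Q,15Q]$. Extend $\hat{\mathcal M}$ linearly to polynomials, and coordinatewise to vectors of polynomials.

3. *Discovery.* Let $\mathcal P$ consist of the polynomials of degree at most $3q$ whose derivatives of orders $0,1,2$ vanish at every listed $\hat\alpha_j$. For each $\lambda\in\eta^2\mathbb Z\cap[-H^2,H^2]$, minimize
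$$
Q^{-8}\|p\|_2^2+Q^{30}\sum_{|\nu|\le q}\hat{\mathcal M}\big(p(a)(\langle v,a\rangle-\lambda)a^\nu\big)^2 \tag{4}
$$
over $p\in\mathcal P$ with $\hat{\mathcal M}(p)=1$. If some minimum is at most $1$, use one such $p$ to append the pair $(0,\hat{\mathcal M}(p(a)a))$, and end the round.

4. *Refinement.* For each listed $j$, find the polynomial $p$ of degree at most $q$ and least $\|p\|_2$ that equals $1$ at $\hat\alpha_j$ and $0$ at the other listed exponents. With $p^\sharp=3p^2-2p^3$, put
$$
\hat m_j=\hat{\mathcal M}(p^\sharp),\qquad \hat b_j=\hat{\mathcal M}\big(p^\sharp(a)(a-\hat\alpha_j)\big),\qquad \hat I_j=|\hat m_j|+H^3\|\hat b_j\|.
$$
If every $\hat I_j<Q^{-2}$, stop and return the list. Otherwise choose $j$ with $\hat I_j\ge Q^{-2}$. Find the step size $\omega>0$ at which the sample mean of
$$
\min\big(\omega\hat I_je^{\rho\langle\hat\alpha_j,t\rangle}/W(t),\,2Q\big) \tag{5}
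$$
equals $\hat I_j$. If $|\hat m_j|\ge H^3\|\hat b_j\|$, add $\omega\hat m_j$ to $\hat c_j$. Otherwise add $\omega\hat b_j/\hat c_j$ to $\hat\alpha_j$.

Step 3 is a version of Prony's annihilating filter that needs no gap between large and small terms. Step 4 is an approximate Newton step for one term.

### 2.2 Theoretical Analysis of Recovery

**Assumption 2.1 (Sampling).** The samples are independent copies of $(x,w)$ from (1), with $x\sim\mathrm{Normal}(0,I_d)$, $\mathbb E[z\mid x]=0$ and $|z|\le\sigma$.

**Assumption 2.2 (Interpolation).** We have $\|\alpha_j\|\le H$ for all $j$. There are polynomials $p_1,\dots,p_k$ of degree at most $q$ with $\|p_j\|\le H^q$ and $p_j(\alpha_l)=\mathbf 1\{j=l\}$.

The algorithm does not know the polynomials $p_j$.

**Theorem 2.3.** *Let $\epsilon>0$, and let Assumptions 2.1 and 2.2 hold with $H\ge\max(d,k,q,\sigma/\epsilon,H_0)$, where $H_0$ is an absolute constant. With probability at least $0.95$, Algorithm 1 stops at cost at most*

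$$
\exp(Cq^2\log^2H)\cdot\log^C\!\big(3+\max_j|c_j|/\sigma\big).
$$

*Its output can be indexed by a set $\mathcal D\subseteq[k]$ that contains every $j$ with $|c_j|>\epsilon$, in such a way that*

$$
|\hat c_j-c_j|+|c_j|\,\|\hat\alpha_j-\alpha_j\|\le\epsilon\qquad\text{for all }j\in\mathcal D .
$$

The proof is in Appendix A.

**Remark 2.4.**

1. For noise-free samples, take $\sigma=\epsilon$. The cost is then polynomial in the number of digits requested.
2. The theorem places no lower bound on the probability that a monomial is the largest.
3. Independent Gaussian noise with standard deviation $\sigma_z$ is covered by taking $\sigma\ge\sigma_z\sqrt{2\log(200n)}$, where $n$ bounds the number of samples. With probability $0.99$, the noise then coincides on all samples with a symmetric truncated version of itself.

The following corollary verifies Assumption 2.2 in two settings.

**Corollary 2.5.** *Let Assumption 2.1 hold, let $k\ge2$, and let $0<\epsilon\le\sigma$. The conclusion of Theorem 2.3 holds with probability at least $0.9$ in each of the following cases.*

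*(a) Perturbed exponents. Each $\alpha_j$ is obtained from a fixed vector $\bar\alpha_j$ of norm at most $R$ by adding independent $\mathrm{Normal}(0,\tau^2)$ variables to a fixed set of at least $s\ge1$ coordinates, where $\tau\le1$. Here $q$ is the least integer with $\binom{s+q}{q}\ge k$, and $H=(dkR\sigma/(\tau\epsilon))^C$. In particular, $q\le\lceil\log_2k\rceil$ if $s\ge\log_2k$, and $q=1$ if $s\ge k-1$.*

*(b) Arbitrary exponents. The $\alpha_j$ have norm at most $R$ and pairwise distance at least $\Delta\in(0,1]$. Here $q=k-1$ and $H=(dkR\sigma/(\Delta\epsilon))^C$.*

*Proof.* For (b), take $p_j(a)=\prod_{l\ne j}\langle a-\alpha_l,\alpha_j-\alpha_l\rangle/\|\alpha_j-\alpha_l\|^2$. Each factor has norm at most $(\sqrt d+R)/\Delta$.

For (a), we use the leave-one-out argument of smoothed analysis (Bhaskara et al., 2014). Fix $j$ and condition on the other exponents. The polynomials of degree at most $q$ in $s$ of the perturbed coordinates of $\alpha_j$ form a space of dimension at least $k$. Hence some nonzero $p$ in this space vanishes at the other exponents.

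Normalize $p$ so that $P(\xi)=p(\bar\alpha_j+\tau\xi)$ has Gaussian $L^2$ norm one. The Hermite coefficients of $P$ are at most $1$ in absolute value, and $\|h_\nu\|\le q^q$. Therefore $\|p\|\le((s+1)q(1+R)/\tau)^q$.

The inequality of Carbery and Wright (2001) states that such a $P$ satisfies $\mathbb P(|P(\xi)|\le y)\le Cqy^{1/q}$ for standard Gaussian $\xi$. So $|p(\alpha_j)|\ge(100Cqk)^{-q}$, except with probability $1/(100k)$. Take $p_j=p/p(\alpha_j)$ and apply a union bound. Finally, all $\|\alpha_j\|\le H$ with probability at least $0.99$. ∎

## 3 Global Search for Affine Pieces

### 3.1 Search Algorithm

In this section $t\sim\mathrm{Normal}(0,I_d)$, the real variable $Y$ has an arbitrary joint law with $t$, and $\Lambda\ge1$. We say that $\ell(t)=\langle\alpha,t\rangle+b$ *supports* $Y$ if $\|\alpha\|\le R$ and

$$
\mathbb P\big(Y<\ell(t)-200\Lambda\big)\le e^{-600\Lambda},\qquad \mathbb P\big(Y\le\ell(t)+200\Lambda\big)\ge e^{-\Lambda}. \tag{6}
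$$

For any guess $\beta$, the samples with the smallest values of $Y-\langle\beta,t\rangle$ almost all lie in a halfspace with normal $\alpha-\beta$. The algorithm uses this to improve $\beta$.

Diakonikolas, Ren and Zarifis (2024) also combine a one-sided constraint, low-degree Hermite coefficients and a random walk, in order to learn halfspaces. Their direction comes from a spectral step. Ours is the gradient of a smoothed probability, which has constant correlation with the unknown normal.

**Algorithm 2.** The inputs are a radius $R$, a level $\Lambda$ and a failure probability $\delta$. Put $R_i=(1-10^{-4})^iR$. A walk starts at $\beta=0$. For each $i\ge0$ with $R_{i+1}\ge200\sqrt\Lambda$, it tosses a fair coin. On tails it stays in place. On heads it does the following with fresh samples.

1. Let $y_0$ be the empirical $(e^{-\Lambda}/4)$-quantile of $Y-\langle\beta,t\rangle$. Put $\mathcal A=\{Y-\langle\beta,t\rangle\le y_0\}$.
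2. Estimate $f_\nu=\mathbb E[\mathbf 1_{\mathcal A}h_\nu(t)]$ for $|\nu|\le C\Lambda$. Form $\hat\Phi=\sum_\nu2^{-|\nu|/2}\hat f_\nu h_\nu$.
3. Draw $\xi\sim\mathrm{Normal}(0,I_d)$. Move $\beta$ by the distance $R_i/100$ in the direction $-\nabla\hat\Phi(\xi)$.

Run $(2R)^{C\Lambda}\log(2/\delta)$ independent walks. Return the span $\mathcal V$ of the functions $e^{\langle\beta,t\rangle}t^\nu$, where $\beta$ is the endpoint of a walk and $|\nu|\le C\Lambda$.

### 3.2 Theoretical Analysis of the Search

**Theorem 3.1.** *The cost of Algorithm 2 and the dimension of $\mathcal V$ are at most $(2dR)^{O(\Lambda)}\log(2/\delta)$. For each fixed $\ell$ that supports $Y$, with probability at least $1-\delta$ some $V\in\mathcal V$ satisfies*

$$
\mathbb E\big(V(t)e^{-\ell(t)}-1\big)^4\le e^{-4\Lambda}.
$$

The proof is in Appendix C.

We use the Vapnik–Chervonenkis (VC) inequality in the following form (Vershynin, 2018, Chapter 8). For a class of events of VC dimension $D$, a sample of size $O((D+\log(1/\delta))/y^2)$ estimates all their probabilities within $y$, with probability $1-\delta$. The events below are defined by at most two affine inequalities in $V\in\mathcal V$, so $D=O(\dim\mathcal V)$.

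**Corollary 3.2.** *Let $F$ be any posynomial with $k$ terms and $\|\alpha_j\|\le R$, and let $\epsilon\in(0,1)$. From noise-free samples, at cost $(2dR)^{O(\log(2k/\epsilon))}$, one can find with probability $0.9$ a function $\hat V$ such that*

$$
\mathbb P\big(|\hat V(x)-F(x)|>\epsilon F(x)\big)\le\epsilon .
$$

*Proof.* Take $t=x$, $Y=\log w$ and $\Lambda=4\log(8k/\epsilon^2)$. Write the $j$th term as $e^{\ell_j}$. Call $j$ relevant if $\mathbb P(e^{\ell_j}\ge e^{-\Lambda}F)\ge e^{-\Lambda}$. Since $\ell_j\le Y$, each relevant $\ell_j$ supports $Y$. Theorem 3.1 with $\delta=1/(100k)$ supplies functions $V_j$ for these indices. Let $V^\star$ be their sum.

For irrelevant $j$, the ratio $e^{\ell_j}/F\le1$ has $L^4$ norm at most $2e^{-\Lambda/4}$. Hence $\|V^\star/F-1\|_{L^4}\le2ke^{-\Lambda/4}=\epsilon^2/4$.

Let $\hat V$ minimize the sample mean of $(V/w-1)^2$ over $\mathcal V$. By Chebyshev's inequality, the minimum is at most $\epsilon^4/4$ with probability $0.99$. The event $|\hat V/w-1|>\epsilon$ then has sample frequency at most $\epsilon^2/4$. The VC inequality completes the proof. ∎

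## 4 A Lower Bound for Separated Exponents

The analysis of dequantization by Kanj et al. is expressed through the separation $\Delta$ of the exponents. We show that separation cannot replace Assumption 2.2.

A *statistical query* algorithm submits measurable functions $\psi$ with $|\psi|\le1$. It receives $\mathbb E\psi(x,w)$ up to an adversarial error, whose allowed size is called the tolerance.

**Theorem 4.1.** *For every $\Delta\ge1$ and all large $n$, there are generalized polynomials $F_v$, indexed by $v\in\mathbb S^{n-1}$, with the following properties.*

1. *They have $d=n+1$ variables and $k=O(\Delta n^{7/2})$ terms.*
2. *Their exponents have pairwise distance at least $\Delta$. The quantities $\|\alpha_j\|$ and $|\log|c_j||$ are at most polynomial in $\Delta n$.*
3. *Let $v$ be uniform and let $w=F_v(x)$. An algorithm that makes at most $e^{cn}$ queries of tolerance $e^{-cn}$ recovers all exponents within distance $1$ with probability at most $2e^{-cn}$.*

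The proof is in Appendix D. These instances satisfy Assumption 2.2 with $q=k-1$ and $H$ polynomial in $\Delta n$. Thus a dependence of the form $\exp(q^{\Omega(1)})$ is unavoidable for statistical query algorithms.

## 5 Discussion

Dequantization need not be accurate in order to be useful. An approximation of the largest monomial within a quasi-polynomial factor suffices to precondition the method of moments, and iteration then gives any desired precision.

The results have limitations. They use log-normal covariates, and the constants are far from practical. The sample size is quasi-polynomial in $d$, whereas the local theory of Kanj et al. is logarithmic in $d$ for sparse exponents. Theorem 4.1 applies only to statistical query algorithms. When $q$ is constant, only the envelope has superpolynomial cost, and we do not know whether it can be found in polynomial time.

## Appendix A Proof of Theorem 2.3

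We show that each round discovers a new exponent, reduces the error of one term by a constant factor, or stops correctly.

**Conventions.** We write $X\lesssim X'$ if $X\le H^{Cq}X'$ for an absolute constant $C$ that does not depend on $C_1$. Only finitely many such factors occur. We choose $C_1$ so large that each of them is at most $Q^\theta$. We then choose $H_0$ large. Since $q\le H$, Gaussian concentration gives

$$
\mathbb P(\mathcal B^c)\le2e^{-H^4/4}\le e^{-601\Lambda}. \tag{7}
$$

If $p$ has degree at most $5q$, its derivatives of order at most three are $\lesssim\|p\|$ on the ball of radius $2H$. Also $\|p\|_2\le\|p\|\lesssim\|p\|_2$.

Because $p_j(\alpha_j)-p_j(\alpha_l)=1$, we have $\|\alpha_j-\alpha_l\|\gtrsim1$ for $j\ne l$. With probability $0.99$, the vector $v$ therefore satisfies

$$
\|v\|\le H,\qquad|\langle v,\alpha_j-\alpha_l\rangle|\ge H^{-3}\|\alpha_j-\alpha_l\|\gtrsim1\quad(j\ne l). \tag{8}
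$$

We assume (8) from now on.

**The invariant.** Index the current list by $\mathcal D\subseteq[k]$. For the analysis, set $\hat c_j=0$ and $\hat\alpha_j=\alpha_j$ when $j\notin\mathcal D$. Define

$$
\Delta_j=\alpha_j-\hat\alpha_j,\qquad\gamma_j=|c_j-\hat c_j|+H^3|c_j|\,\|\Delta_j\| .
$$

We prove by induction over the rounds that

$$
\|\Delta_j\|\le\eta\quad\text{and}\quad\gamma_j\le2|c_j|\qquad\text{for all }j. \tag{9}
$$

This holds for the empty list. The residual and its envelopes are

$$
G=F-\hat F,\qquad M(x)=\sum_j\gamma_je^{\langle\hat\alpha_j,x\rangle},\qquad N(t)=\sigma+M(\rho t).
$$

Under (9), the matrix $(p_j(\hat\alpha_l))_{j,l}$ differs from the identity by $\lesssim\eta$ in each entry. Applying its inverse to $(p_j)_j$ gives polynomials $\tilde p_j$ of degree at most $q$ with

$$
\tilde p_j(\hat\alpha_l)=\mathbf 1\{j=l\},\qquad\|\tilde p_j\|\le2H^q. \tag{10}
$$

The next three lemmas assume (9). They are proved in Appendix B.

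**Lemma A.1.** *Let $Z_l\ge0$ and $|\zeta_l|\le4H^2\|\Delta_l\|$. Define*

$$
\mathcal M(p)=\sum_lZ_l\big[c_l(1+\zeta_l)p(\alpha_l)-\hat c_l\,p(\hat\alpha_l)\big], \tag{11}
$$

*and put $m_l=Z_l(c_l(1+\zeta_l)-\hat c_l)$, $b_l=Z_lc_l(1+\zeta_l)\Delta_l$ and $S=\sum_lZ_l\gamma_l$. Then*

$$
|m_l-Z_l(c_l-\hat c_l)|+H^3\|b_l-Z_lc_l\Delta_l\|\le0.001\,Z_l\gamma_l. \tag{12}
$$

*For every $p$ of degree at most $5q$,*

$$
\Big|\mathcal M(p)-\sum_l\big(m_lp(\hat\alpha_l)+\langle b_l,\nabla p(\hat\alpha_l)\rangle\big)\Big|\lesssim\eta S\|p\|. \tag{13}
$$

*Finally, $S\lesssim\max_{|\nu|\le4q}|\mathcal M(a^\nu)|$.*

**Lemma A.2.** *At cost $H^{O(\Lambda)}\mathrm{poly}(1/\delta)$, with probability $1-\delta$, Step 1 returns $W\ge\sigma$ such that*

$$
\mathbb P\big(N(t)>QW(t)\big)\lesssim Q^{-50},\qquad\mathbb P\big(W(t)\le QN(t)\big)\ge0.8 .
$$

Fix such a $W$. Let $\Omega=\{\|t\|\le H^2,\ N(t)\le QW(t)\}$, so that $\mathbb P(\Omega^c)\lesssim Q^{-50}$. From now on, take

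$$
Z_l=\mathbb E\big[\mathbf 1_\Omega e^{\langle\hat\alpha_l,x\rangle}/W(t)\big]=e^{\mu^2\|\hat\alpha_l\|^2/2}\,\mathbb E\big[\mathbf 1_\Omega e^{\rho\langle\hat\alpha_l,t\rangle}/W(t)\big]. \tag{14}
$$

**Lemma A.3.** *The functional $\mathcal M(p)=\mathbb E[\mathbf 1_\Omega\,(p(\partial)G)(x)/W(t)]$ has the form (11) with the weights (14). We have $S\le2Q$. If $\max_j\gamma_j>\epsilon$, then $S\ge1/(8HQ)$. With $Q^{O(1)}/\delta$ samples and probability $1-\delta$, Step 2 gives*

$$
|\hat{\mathcal M}(p)-\mathcal M(p)|\le\eta^2\|p\|\qquad\text{whenever }\deg p\le5q .
$$

We now analyze a round in which these conclusions hold.

**Discovery.** Let $p\in\mathcal P$, and let $r$ have degree at most $q+1$. For $l\in\mathcal D$, the polynomial $pr$ vanishes to third order at $\hat\alpha_l$. The $l$th term of (11) is therefore $\lesssim\|b_l\|\eta^2\|p\|\|r\|$. Put $\pi_l=Z_lc_lp(\alpha_l)$ for $l\notin\mathcal D$. Since $S\le2Q$ and $\eta^2=Q^{-20}$,

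$$
\Big|\hat{\mathcal M}(pr)-\sum_{l\notin\mathcal D}\pi_lr(\alpha_l)\Big|\lesssim Q^{-19}\|p\|\|r\|. \tag{15}
$$

Suppose that Step 3 accepts $(\lambda,p)$. Then $\|p\|\lesssim Q^4$, and each moment in (4) is at most $Q^{-15}$ in absolute value. Apply (15) with $r=1$ and with $r=(\langle v,a\rangle-\lambda)p_l(a)$. This gives

$$
\Big|\sum_{l\notin\mathcal D}\pi_l-1\Big|\lesssim Q^{-15},\qquad|\pi_l|\,|\langle v,\alpha_l\rangle-\lambda|\lesssim Q^{-15}\quad(l\notin\mathcal D).
$$

In particular, $\mathcal D\ne[k]$. Let $j\notin\mathcal D$ minimize $|\langle v,\alpha_j\rangle-\lambda|$. By (8), all the other $|\pi_l|$ are $\lesssim Q^{-15}$, and hence $|\pi_j-1|\lesssim Q^{-15}$. Apply (15) once more with $r=a_i$ for each coordinate $i$. The new exponent is then within distance $\eta$ of $\alpha_j$. We add $j$ to $\mathcal D$. Now $\gamma_j\le(1+H^3\eta)|c_j|$, so (9) is preserved.

Conversely, suppose that $Z_j|c_j|\ge Q^{-3}$ for some $j\notin\mathcal D$. By (10) and (15), we have $\tilde p_j^3\in\mathcal P$ and $|\hat{\mathcal M}(\tilde p_j^3)|\ge Z_j|c_j|/2$. Take $p=\tilde p_j^3/\hat{\mathcal M}(\tilde p_j^3)$, and take $\lambda$ within $\eta^2$ of $\langle v,\alpha_j\rangle$. Then $\|p\|\lesssim Q^3$, $|\pi_j|\le2$, and the other $\pi_l$ vanish. By (15), each moment in (4) is $\lesssim Q^{-16}$. So (4) is $\lesssim Q^{-2}$, and Step 3 accepts.

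Thus Step 4 is reached only when

$$
Z_l\gamma_l=Z_l|c_l|<Q^{-3}\qquad\text{for all }l\notin\mathcal D. \tag{16}
$$

**Refinement.** Let $j\in\mathcal D$. By (10), the polynomial $p$ of Step 4 has $\|p\|\lesssim1$. At the listed exponents, $p^\sharp$ has the same values as $p$ and has zero gradient. Lemma A.3, (13) and (16) give

$$
|\hat m_j-m_j|+H^3\|\hat b_j-b_j\|\lesssim Q^{-3}. \tag{17}
$$

If the algorithm stops, then (12), (16) and (17) give $S\le2kQ^{-2}<1/(8HQ)$. By Lemma A.3, every $\gamma_j\le\epsilon$. This is the claimed guarantee, since $\gamma_j=|c_j|$ for $j\notin\mathcal D$.

Otherwise the chosen index has $\hat I_j\ge Q^{-2}$. By (12) and (17),

$$
|\hat m_j-Z_j(c_j-\hat c_j)|+H^3\|\hat b_j-Z_jc_j\Delta_j\|\le0.01\,Z_j\gamma_j,\qquad|\hat I_j-Z_j\gamma_j|\le0.01\,Z_j\gamma_j. \tag{18}
$$

Consider the two values $\omega=0.99/Z_j$ and $\omega=1.01/Z_j$. Both satisfy $\omega\hat I_j\le2\gamma_j$, so the truncation in (5) is inactive on $\Omega$. By (14), the mean of (5) is within $0.002\hat I_j$ of $\omega Z_j\hat I_j$. With $Q^{O(1)}/\delta$ samples and probability $1-\delta$, both sample means are within $0.005\hat I_j$ of $\omega Z_j\hat I_j$. The sample mean is continuous and nondecreasing in $\omega$. Hence the step size exists and satisfies $\omega Z_j\in[0.99,1.01]$.

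There are two cases.

- If $|\hat m_j|\ge H^3\|\hat b_j\|$, then (18) gives $|c_j-\hat c_j|\ge0.48\gamma_j$. After the update, this error is at most $0.03\gamma_j$.
- Otherwise (18) gives $H^3|c_j|\|\Delta_j\|\ge0.48\gamma_j$. It follows that $|c_j-\hat c_j|\le3H^3\eta|c_j|$ and $\|\hat b_j/(Z_jc_j)-\Delta_j\|\le0.021\|\Delta_j\|$. After the update, the exponent error is at most $0.05\|\Delta_j\|$.

In both cases $\gamma_j$ is multiplied by at most $0.6$, and (9) is preserved.

**Number of rounds.** There are at most $k$ discoveries. Since $W\ge\sigma$, we have $Z_j\le e^{2H^2}/\sigma$. So (18) shows that $j$ is refined only while $\gamma_j\ge\sigma e^{-2H^2}Q^{-2}/2$. The number of rounds is therefore

$$
O\Big(k\big(H^2+\log Q+\log(3+\max_j|c_j|/\sigma)\big)\Big).
$$

Allow round $i$ to fail with probability $1/(100i^2)$. Its cost is then $H^{O(\Lambda)}\mathrm{poly}(i)$. Indeed, Steps 3 and 4 solve $Q^{O(1)}$ least squares problems of size $H^{O(q)}$ and one monotone piecewise linear equation. Since $\Lambda=O(q^2\log H)$, the theorem follows. ∎

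## Appendix B Auxiliary Lemmas for Theorem 2.3

### B.1 Proof of Lemma A.1

The left side of (12) equals $Z_l|c_l||\zeta_l|(1+H^3\|\Delta_l\|)$, which is at most $8Z_l\gamma_l/H$. This proves (12).

The $l$th term of (11) is

$$
m_lp(\hat\alpha_l)+Z_lc_l(1+\zeta_l)\big(p(\alpha_l)-p(\hat\alpha_l)\big).
$$

Its first-order Taylor expansion has remainder $\lesssim\|b_l\|\|\Delta_l\|\|p\|$. This proves (13).

Let $p=3\tilde p_j^2-2\tilde p_j^3$. By (10) and (13), the quantities $\mathcal M(p)$ and $\mathcal M(p(a)(a-\hat\alpha_j))$ differ from $m_j$ and $b_j$ by $\lesssim\eta S$. These polynomials have degree at most $4q$ and norm $\lesssim1$. Summing over $j$ and using (12) gives

$$
S\lesssim\max_{|\nu|\le4q}|\mathcal M(a^\nu)|+\eta S .
$$

The last term is absorbed into the left side. ∎

### B.2 Dequantization at arbitrary temperature

The next lemma replaces the low-temperature approximation. Its proof uses the sublevel-set argument of van der Corput type (see Carbery, Christ and Wright, 1999).

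**Lemma B.1.** *On $\mathcal B$ we have $\bar w\le15N(t)$. For every $t$ with $\|t\|\le H^2$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal B}\,(N(t)/\bar w)^{4\theta}\mid t\big]\lesssim1 .
$$

*Proof.* On $\mathcal B$ we have $\|x\|\le2H^2$. The functional $p\mapsto(p(\partial)G)(x)$ then has the form (11), with $Z_l=e^{\langle\hat\alpha_l,x\rangle}$ and $\zeta_l=e^{\langle\Delta_l,x\rangle}-1$. Lemma A.1 gives

$$
|G(x)|\le2M(x),\qquad M(x)\lesssim\max_{|\nu|\le4q}|\partial^\nu G(x)|.
$$

On $\mathcal B$, the value $M(x)$ is within a factor $e^2$ of $M(\rho t)$. This proves the first claim.

For the second claim, fix $t$. We may assume $M(\rho t)>0$. Put $\varphi(g)=G(\rho t+\mu g)$. There is a number $T\gtrsim M(\rho t)$ such that $\max_{|\nu|\le4q}|\partial^\nu\varphi(g)|\ge T$ whenever $\|g\|\le H^2$.

Let $0<y<1$, and suppose that $|\varphi(g)|<y^{4q}T$ at such a point. Pass from $\varphi$ to its large derivative, one differentiation at a time. At some stage we find $\nu$ with $|\nu|<4q$ and a coordinate $i$ such that

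$$
|\partial^\nu\varphi(g)|<y^{4q-|\nu|}T,\qquad|\partial_i\partial^\nu\varphi(g)|\ge y^{4q-|\nu|-1}T. \tag{19}
$$

On a line parallel to the $i$th axis, $\partial_i\partial^\nu\varphi$ is a real exponential sum with at most $2k$ terms. Such a sum either vanishes identically or has fewer than $2k$ zeros (Jameson, 2006). So $\partial^\nu\varphi$ has at most $2k$ intervals of monotonicity on the line. On each interval, (19) holds on a set of length at most $2y$.

A union bound over the at most $(d+1)^{4q}$ pairs $(\nu,i)$ gives

$$
\mathbb P\big(\mathcal B,\ |\varphi(g)|<y^{4q}T\mid t\big)\lesssim y .
$$

Since $4\theta=1/(8q)$, integrating this tail gives $\mathbb E[\mathbf 1_{\mathcal B}(M(\rho t)/|\varphi|)^{4\theta}\mid t]\lesssim1$. Finally, $|\varphi|\le2\bar w$ and $\sigma\le\bar w$, so $N/\bar w\le1+2M(\rho t)/|\varphi|$. ∎

### B.3 Proof of Lemma A.2

Put $\gamma_0=\sigma$ and $\hat\alpha_0=0$. For $0\le j\le k$ with $\gamma_j>0$, let

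$$
\ell_j(t)=\theta\big(\log\gamma_j+\rho\langle\hat\alpha_j,t\rangle\big).
$$

Then $e^{\ell_j}\le N^\theta$. By Lemma B.1, we also have $e^Y\le H\max_je^{\ell_j}$ on $\mathcal B$.

Call $j$ heavy if $\ell_j$ attains the maximum with probability at least $2e^{-\Lambda}$. Each heavy $\ell_j$ supports $Y$. The second condition in (6) follows from the preceding bound and (7). The first follows from (7), Lemma B.1 and Markov's inequality. Theorem 3.1 and a union bound supply functions $V_j\in\mathcal V$ for all heavy $j$.

Let $V^\star=H\sum_{j\text{ heavy}}V_j$ and $D=H\sum_{j\text{ heavy}}(V_j-e^{\ell_j})$. Conditioning on $t$ and using Lemma B.1 gives

$$
\mathbb E[\mathbf 1_{\mathcal B}(De^{-Y})^4]\lesssim e^{-4\Lambda},\qquad\mathbb E[\mathbf 1_{\mathcal B}(V^\star e^{-Y})^4]\lesssim1 .
$$

On $\mathcal B$,

$$
(1-V^\star e^{-Y})_+\le\mathbf 1\{\text{no heavy index attains the maximum}\}+|D|e^{-Y}.
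$$

So the loss (2) of $V^\star$ has mean $\lesssim e^{-\Lambda}$ and second moment $\lesssim1$. By Chebyshev's inequality, its sample mean is $\lesssim e^{-\Lambda}$. The same then holds for $\hat V$.

To compute $\hat V$, view the sample loss as a function of the vector of values $V(t)e^{-Y}$ at the samples in $\mathcal B$. This vector ranges over a known subspace. The loss is smooth and strongly convex, with condition number $O(e^\Lambda)$. Projected gradient descent from zero therefore needs $O(\Lambda e^\Lambda)$ steps.

The two parts of the loss, together with the VC inequality, give

$$
\mathbb P(\mathcal B,\ \hat V<e^Y/2)\lesssim e^{-\Lambda},\qquad\mathbb P(\mathcal B,\ \hat V>Ae^Y)\le0.1
$$

for some $A\lesssim1$. After enlarging $A$, Lemma B.1 also gives $\mathbb P(\mathcal B,\ e^Y\ge N^\theta/A\mid t)\ge1/2$ whenever $\|t\|\le H^2$. Since $\hat V$ depends only on $t$,

$$
\mathbb P\big(\hat V<N^\theta/(2A)\big)\le2\,\mathbb P(\mathcal B,\ \hat V<e^Y/2)+\mathbb P(\mathcal B^c)\lesssim e^{-\Lambda}.
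$$

Moreover, $\hat V\le A(15N)^\theta$ with probability at least $0.8$. Raise both comparisons to the power $1/\theta$. Since $2A\le Q^\theta$ and $e^{-\Lambda}=Q^{-50}$, the lemma follows. ∎

### B.4 Proof of Lemma A.3

We have $p(\partial)e^{\langle\alpha,x\rangle}=p(\alpha)e^{\langle\alpha,x\rangle}$. So $\mathcal M$ has the form (11), where $1+\zeta_l$ is a weighted average over $t\in\Omega$ of

$$
\exp\big(\rho\langle\Delta_l,t\rangle+\mu^2(\|\alpha_l\|^2-\|\hat\alpha_l\|^2)/2\big).
$$

Hence $|\zeta_l|\le4H^2\|\Delta_l\|$.

By (14), $S$ lies between $\mathbb E[\mathbf 1_\Omega M(\rho t)/W]$ and twice this value. Thus $S\le2Q$. Suppose that $\gamma_j>\epsilon$. With probability at least $1/4$, the events $\Omega$, $W\le QN$ and $\langle\hat\alpha_j,t\rangle\ge0$ all hold. On their intersection,

$$
\frac{M(\rho t)}{W}\ge\frac{\epsilon}{Q(\epsilon+\sigma)}\ge\frac1{2HQ}.
$$

This gives the lower bound on $S$.

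The event $\Omega$ and the weight $W$ depend only on $t$, and $\mathbb E[z\mid t,g]=0$. Gaussian integration by parts in $g$ therefore gives

$$
\mathcal M(a^\nu)=\mathbb E\big[\mu^{-|\nu|}\,\mathrm{He}_\nu(g)\,\mathbf 1_\Omega\,(w-\hat F(x))/W(t)\big].
$$

By Lemma B.1, this integrand agrees with (3) on $\Omega\cap\mathcal B$. For $\|t\|\le H^2$ and arbitrary $g$, the inequality $|e^y-1|\le|y|e^{|y|}$ and (9) give $|G(x)|\le2M(\rho t)e^{\|g\|/H}$. So both integrands are bounded by

$$
15Q\,\mu^{-|\nu|}\,|\mathrm{He}_\nu(g)|\,e^{\|g\|/H},
$$

whose $L^2$ norm is $\lesssim Q$. By the Cauchy–Schwarz inequality, their means differ by $\lesssim Q\cdot Q^{-25}$. Chebyshev's inequality and a union bound over $\nu$ complete the proof. ∎

## Appendix C Proof of Theorem 3.1

Fix a supporting $\ell(t)=\langle\alpha,t\rangle+b$, and put $\kappa=e^{-175\Lambda}$.

**Lemma C.1.** *Let $r=\|\alpha-\beta\|\ge200\sqrt\Lambda$ and $v=(\alpha-\beta)/r$. With $(2d)^{O(\Lambda)}$ samples and probability at least $\kappa/2$, the unit direction chosen in one move has inner product at least $1/50$ with $v$.*

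*Proof.* *A halfspace.* With probability $0.9$, the empirical quantile satisfies

$$
\mathbb P(\mathcal A)\ge e^{-\Lambda}/8,\qquad\mathbb P(Y-\langle\beta,t\rangle<y_0)<e^{-\Lambda}/2 .
$$

We have $200\Lambda\le r\sqrt\Lambda$ and $\mathbb P(\langle v,t\rangle>2\sqrt\Lambda)\le e^{-\Lambda}/2$. The second condition in (6) therefore gives $y_0\le b+3r\sqrt\Lambda$. Let $\mathcal X=\{Y<\ell(t)-200\Lambda\}$. Then

$$
\langle v,t\rangle\le4\sqrt\Lambda\qquad\text{on }\mathcal A\setminus\mathcal X. \tag{20}
$$

*Smoothing.* Let $t'$ be an independent standard Gaussian vector. Put $\xi=(t+t')/\sqrt2$ and $\xi'=(t-t')/\sqrt2$. The function $\Phi(\xi)=\mathbb P(\mathcal A\mid\xi)$ satisfies

$$
\Phi=\sum_\nu2^{-|\nu|/2}f_\nu h_\nu,\qquad\nabla\Phi(\xi)=\mathbb E[\mathbf 1_{\mathcal A}\,\xi'\mid\xi].
$$

For a unit vector $v'$ and $\lambda>0$, Jensen's inequality gives $\exp(\lambda\langle v',\nabla\Phi\rangle/\Phi)\le e^{\lambda^2/2}/\Phi$. Optimizing over $\lambda$ and $v'$ yields the standard level-one inequality

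$$
\|\nabla\Phi\|\le\Phi\sqrt{2\log(1/\Phi)}. \tag{21}
$$

*Points beyond the halfspace.* The event $\mathcal A\cap\{\langle v,t\rangle\ge-3\sqrt\Lambda\}$ has probability at least $e^{-\Lambda}/16$. Independently of it, $\langle v,t'\rangle\ge13\sqrt\Lambda$ has probability at least $e^{-169\Lambda}$. Together these events imply $\langle v,\xi\rangle\ge7\sqrt\Lambda$. Hence

$$
\mathbb E\big[\Phi(\xi)\,\mathbf 1\{\langle v,\xi\rangle\ge7\sqrt\Lambda\}\big]\ge4\kappa .
$$

By (6) and Markov's inequality, $\mathbb P(\mathcal X\mid\xi)>\kappa^2/16$ has probability at most $\kappa$. So with probability at least $2\kappa$,

$$
\langle v,\xi\rangle\ge7\sqrt\Lambda,\qquad\Phi(\xi)\ge\kappa,\qquad\mathbb P(\mathcal X\mid\xi)\le\kappa^2/16 .
$$

For such $\xi$, (20) gives $\langle v,\xi'\rangle\le-\sqrt\Lambda$ on $\mathcal A\setminus\mathcal X$. Applying the Cauchy–Schwarz inequality on $\mathcal X$, and then (21), we obtain

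$$
-\langle v,\nabla\Phi\rangle\ge\sqrt\Lambda\Big(\Phi-\frac{\kappa^2}{16}\Big)-\frac\kappa4\ge\frac{\sqrt\Lambda\,\Phi}{2},\qquad\|\nabla\Phi\|\le19\sqrt\Lambda\,\Phi .
$$

*Estimation.* Set $\hat f_\nu=0$ beyond degree $C\Lambda$. Then

$$
\mathbb E_\xi\|\nabla\hat\Phi-\nabla\Phi\|^2=\sum_\nu|\nu|\,2^{-|\nu|}(\hat f_\nu-f_\nu)^2 .
$$

We have $\sum f_\nu^2\le1$, and each $\mathbf 1_{\mathcal A}h_\nu(t)$ has variance at most $1$. With $(2d)^{O(\Lambda)}$ samples and probability $0.9$, the displayed sum is therefore at most $\kappa^3/10^4$. The gradient error is then at most $\kappa/100$ outside a set of $\xi$ of probability $\kappa$. On the remaining good set, which has probability at least $\kappa$, the inner product is at least $0.49/19.01>1/50$. ∎

We now prove the theorem. Suppose that $r=\|\alpha-\beta\|\le R_i$ at stage $i$. If $r\le R_{i+1}$, the walk keeps this bound on tails. Otherwise Lemma C.1 applies, and after a successful move the squared distance is at most

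$$
r^2-\frac{2rR_i}{5000}+\frac{R_i^2}{10^4}\le R_{i+1}^2 .
$$

So each stage succeeds with probability at least $\kappa/4$. There are $O(\log 2R)$ stages. A walk thus ends within distance $201\sqrt\Lambda$ of $\alpha$ with probability at least $(2R)^{-O(\Lambda)}$. Some walk does so with probability at least $1-\delta$.

For the endpoint $\beta$ of that walk, put $X=\langle\alpha-\beta,t\rangle$ and

$$
V(t)=e^{b+\langle\beta,t\rangle}\sum_{i<m}X^i/i!.
$$

Then $|Ve^{-\ell}-1|\le e^{2|X|}|X|^m/m!$. The variable $X$ is Gaussian with standard deviation $r\le201\sqrt\Lambda$. By Hölder's inequality, the $L^4$ norm of this bound is at most $2e^{16r^2}(er\sqrt{8/m})^m$. This is at most $e^{-\Lambda}$ for $m=\lceil C\Lambda\rceil$ with $C$ large. ∎

## Appendix D Proof of Theorem 4.1

We hide an oscillation in an unknown direction, as in Song et al. (2017). The analysis follows the Hermite expansion arguments of Diakonikolas, Kane and Stewart (2017) and Damian et al. (2024). The additional ingredient is a pair of comparable posynomials with interlaced exponents, which makes the exponents of $F_v$ separated.

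**Construction.** Write $x=(x_0,x')\in\mathbb R\times\mathbb R^n$ and $y=\langle v,x'\rangle$. Put $s=\Delta(n+1)x_0$ and $J=\lceil\Delta(n+1)\sqrt n\rceil+2$. For $b\in\{0,1\}$, define

$$
\Theta_b=\sum_{|j|\le J}\exp\Big(\big(j+\tfrac b{n+1}\big)s-\tfrac12\big(j+\tfrac b{n+1}\big)^2\Big).
$$

With $T_n$ denoting the Chebyshev polynomial, let

$$
F_v(x)=\Theta_0^n\;T_n\Big(\frac{\Theta_1}{20\,\Theta_0}\,e^{y/\sqrt n}\Big).
$$

Expanding $T_n$ gives a combination of the functions $\Theta_1^a\Theta_0^{n-a}e^{ay/\sqrt n}$ with $0\le a\le n$. The exponents of $F_v$ therefore have the form

$$
\big(\Delta((n+1)j+a),\ av/\sqrt n\big),\qquad|j|\le nJ,\quad0\le a\le n .
$$

Their first coordinates are distinct multiples of $\Delta$, and there are $O(\Delta n^{7/2})$ of them. Each coefficient is a product of three factors: a nonzero integer of size at most $3^n$, the number $20^{-a}$, and a number between $e^{-n(J+1)^2/2}$ and $(2J+1)^n$. This proves parts 1 and 2.

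Fix $x_0$ with $|x_0|\le\sqrt n$. Completing the square shows that $e^{-s^2/2}\Theta_b\in[e^{-1/8},1+\sqrt{2\pi}]$. Hence $\varrho=\Theta_1/(20\Theta_0)\in[1/80,1/5]$. For $|y|\le\sqrt n$,

$$
F_v=\Theta_0^n\cos\phi(y),\qquad\phi(y)=n\arccos(\varrho e^{y/\sqrt n}),\qquad\phi'(y)\le-\sqrt n/250 .
$$

**Hermite coefficients.** For standard Gaussian $y$, put

$$
\chi_m(y)=\mathbf 1\{|y|\le\sqrt n\}\,e^{im\phi(y)},\qquad L_r=\sum_{m\ne0}|\mathbb E\,h_r(y)\chi_m(y)|^2 .
$$

Each phase modulo $2\pi$ has at most $n$ preimages in $[-\sqrt n,\sqrt n]$. So the phase has density $O(\sqrt n)$ on this event. Parseval's identity and Jensen's inequality give $L_r\le C\sqrt n$ for every $r$.

For small $r$ we shift the contour. The function $\phi$ is analytic on $|\mathrm{Re}\,y|\le\sqrt n$, where its second derivative is bounded by an absolute constant. So for a small constant $c_1\le1/500$,

$$
\mathrm{Im}\,\phi(y-i\upsilon)\ge\sqrt n\,\upsilon/500\qquad\text{for real }|y|\le\sqrt n,\ \ 0\le\upsilon\le c_1\sqrt n .
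$$

For $m\ge1$, the product of $e^{im\phi}$ and the Gaussian density at $y-i\upsilon$ thus has modulus at most $e^{-y^2/2-m\sqrt n\upsilon/1000}$. Move the integral to the other three sides of this rectangle. This gives

$$
|\mathbb E\,h_r\chi_m|\le\frac{Ce^{-c_2n}}{|m|}\max_{|\zeta|\le2\sqrt n}|h_r(\zeta)| .
$$

Negative $m$ follows by conjugation. The identity $\mathrm{He}_r(\zeta)=\mathbb E(\zeta+iy)^r$ bounds the maximum by $(3\sqrt{en/r})^r$ for $1\le r\le n$. Consequently there is $c_3>0$ such that $L_r\le Ce^{-c_2n}$ for all $r\le c_3n$.

Let $U=\langle v,v'\rangle$ for independent uniform $v,v'$. Its density is at most $C\sqrt n(1-U^2)^{(n-3)/2}$. Splitting the expectation at $|U|=1/2$ gives

$$
\sum_rL_r\,\mathbb E|U|^r\le Cne^{-c_2n}+C\sqrt n\;\mathbb E\frac{|U|^{c_3n}}{1-|U|}\le e^{-c_4n}. \tag{22}
$$

**One query.** Given $\psi$, put $\tilde\psi(x,\vartheta)=\psi(x,\Theta_0^n\cos\vartheta)$. Let $\psi_0=\mathbb E\tilde\psi(x,\vartheta)$, where the phase $\vartheta$ is uniform and independent of $x$. This number does not depend on $v$. Let $\iota(v)$ be the sign of $\mathbb E\psi(x,F_v(x))-\psi_0$.

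Keep $x_0$ fixed. Suppose first that $\tilde\psi=\sum_mA_m(x')e^{im\vartheta}$ is a finite sum with bounded coefficients. The Cauchy–Schwarz inequality and Mehler's formula give

$$
\begin{aligned}
&\Big|\mathbb E_{v,x'}\,\iota(v)\,\mathbf 1\{|y|\le\sqrt n\}\big(\tilde\psi(x,\phi(y))-A_0(x')\big)\Big|^2\\
&\qquad\le\|\tilde\psi\|_{L^2}^2\sum_{m\ne0}\big\|\mathbb E_v\,\iota(v)\chi_m(\langle v,\cdot\rangle)\big\|_{L^2}^2
\le\|\tilde\psi\|_{L^2}^2\sum_rL_r\,\mathbb E|U|^r .
\end{aligned}
$$

Such finite sums are dense in $L^2$ of the sum of the laws of $(x',\vartheta)$ and of $(x',\phi(y))$, the latter restricted to $|y|\le\sqrt n$. So the bound extends to every bounded measurable $\tilde\psi$.

Now integrate over $x_0$. The events $|x_0|>\sqrt n$ and $|y|>\sqrt n$ have total probability at most $4e^{-n/2}$. By (22), for a small $c>0$,

$$
\mathbb E_v\big|\mathbb E\psi(x,F_v(x))-\psi_0\big|\le e^{-3cn}.
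$$

By Markov's inequality, $\psi_0$ is a valid answer at tolerance $e^{-cn}$ for all but a fraction $e^{-2cn}$ of the vectors $v$.

**Many queries.** Fix the random choices of the algorithm, and answer every query by $\psi_0$. The resulting transcript does not depend on $v$. With probability at least $1-e^{-cn}$, all of its at most $e^{cn}$ answers are valid.

Suppose that all exponents are estimated within distance $1$. Normalizing the longest $x'$-part among the estimates gives a unit vector whose inner product with $v$ is at least $1/2$. A unit vector that does not depend on $v$ has this property with probability at most $e^{-n/8}$. Taking $c\le1/8$ proves part 3. ∎
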